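# A global approximation algorithm for symmetric generalized inverse eigenvalue problems on meshes with bounded contrast

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a truss or finite element structure on a quasi-uniform mesh of a fixed polyhedral body in two or three dimensions. Suppose that the elements are chosen independently, and that the stiffness and mass of each can vary by at most a factor $\rho$. Given the $k$ lowest frequencies, with any multiplicities, a deterministic algorithm either finds a design that attains them to relative accuracy $O(\varepsilon)$ and is no heavier than any exact solution, or proves that no exact solution exists. No starting point is needed. The number of real arithmetic operations is $\exp((k\rho/\varepsilon)^{O(1)})$ times a polynomial in the size of the structure. The proof shows that strains and stresses can be approximated by fields that pass very little information across the cuts of a shifted nested dissection.

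*AMS classification:* 65F18; 68W25; 74P05

*Keywords:* Inverse eigenvalue problem; Structural design; Approximation scheme; Nested dissection; Saint-Venant's principle

## 1. Introduction

Let a structure have $\ell$ elements, and let a *design* $c=(c_1,\dots,c_\ell)$ select for each element $e$ an entry $c_e$ of its own finite catalogue. The $n\times n$ stiffness and mass matrices and the weight are

$$A(c)=\sum_{e}G_e^TD_e(c_e)G_e,\qquad B(c)=\sum_eB_e(c_e),\qquad w(c)=\sum_ew_e(c_e).\tag{1}$$

The matrices $G_e$ are fixed. The symmetric matrices $D_e$ and $B_e$ may depend on $c_e$ in any way that has *contrast* at most $\rho\ge1$:

$$\rho^{-1}I\preceq D_e(c_e)\preceq I,\qquad 0\preceq\rho^{-1}M_e\preceq B_e(c_e)\preceq M_e.\tag{2}$$

We assume that $K=\sum G_e^TG_e$ and $M=\sum M_e$ are positive definite. Let $\lambda_1(c)\le\dots\le\lambda_n(c)$ be the eigenvalues of $A(c)x=\lambda B(c)x$. We study the following generalized inverse eigenvalue problem.

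**GIEP.** Given $0<\lambda_1\le\dots\le\lambda_k$, find a design of least weight with $\lambda_j(c)=\lambda_j$ for $j=1,\dots,k$, or show that there is none.

Bar areas that range over intervals reduce to this form (Example 4.1).

Dai [10] gave a Gauss–Newton method for smooth families with $k=\ell=n$ that accommodates multiple eigenvalues, and used it to assign the frequencies of a ten-bar truss. Its convergence theorem assumes a solution, a Jacobian of full rank and a nearby starting point. The convergence theory in [12,15] and the later papers [11,13] is also local. Sufficient conditions for solvability appear in [11], convex relaxations in [9], and a neural network solver in [23].

Global methods are available for related problems. For affine families, a lower bound on $\lambda_1$ is a convex constraint [1,21]. Frames and discrete parameters have been treated by moment hierarchies [22] and branch and bound [16]. Exact algorithms for rank conditions have polynomial cost when the order or the number of parameters is fixed [19]. To our knowledge, no method of polynomial cost was known for prescribing several frequencies of a two- or three-dimensional structure, even approximately.

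This paper gives such a method for fixed $k$, $\rho$ and accuracy $\varepsilon$. It computes a single list of designs that approximates the low spectrum of *every* design without increasing the weight. The list therefore also serves for frequency gaps and least squares fits. For a general structure (1), the cost depends on two further numbers: a rank $r$ that quantifies Saint-Venant's principle, and a count $p$ of low modes of $(K,M)$. For quasi-uniform meshes of a fixed polyhedral body, both are bounded independently of the mesh. The cost is exponential in a power of $rp\rho/\varepsilon$, so this is a complexity result and not a practical substitute for Newton's method.

The proof draws on several known ideas:

- Dynamic programming over a shifted dissection is due to Arora [3].
- Averaged local projections are used in the finite range decompositions of [7,8].
- Discarding the terms that straddle a random dyadic grid comes from Nazarov, Treil and Volberg [20].
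- The compression of local solutions by Caccioppoli's inequality follows [4,6].
- The splitting into compatible and equilibrated fields, and the error in the constitutive law, are classical [17,18].

The new step is Theorem 2.2, which compresses strains and stresses at all levels of a dissection, with a rank that grows only like a power of the logarithm of the number of levels. Having both kinds of field is what controls eigenvalues from both sides.

Section 2 proves this theorem. Section 3 presents the algorithm and its analysis. Section 4 bounds $r$ and $p$ for meshes, and shows that for general structures neither $r$ nor $\rho$ can be left unbounded unless P = NP.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A matrix *lies in* a subspace if its columns do, and its distance from a subspace is measured in $\|\cdot\|_F$. We put $\tau_j(c)=\lambda_j(c)^{-1/2}$, which is proportional to the $j$th natural period. Costs count exact real arithmetic operations and comparisons, with an eigenvalue or singular value decomposition charged at the usual cubic rate. Rounding errors are not analysed.

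## 2. Local decomposition of strains and stresses

Stack the $G_e$ into an $m\times n$ matrix $G$, so that $A(c)=G^TD(c)G$ with $D(c)$ block diagonal. Then $U=\operatorname{range}G$ consists of the compatible strains, and $U^\perp$ consists of the self-equilibrated stresses.

Each element, with its rows of $G$, is assigned a *site* in $\{0,\dots,N-1\}^d$. We take the *size* $N=2^L\ge2$ to be at least $n$, $m$, $\ell$ and the number of joint choices for the elements at any one site.

A *cube* of side $t$ is a translate of $\{0,\dots,t-1\}^d$. To *widen* it by $a$ is to add $a$ layers on every side, and $3P$ denotes the cube $P$ widened by its own side. For a cube $Q$, let $1_Q$ be the projector of $\mathbb R^m$ onto the coordinates with sites in $Q$. For a subspace $V$, put

$$V(Q)=\{v\in V:\ 1_Qv=v\}.$$

A vector supported in $Q$ is orthogonal to $1_QV^\perp$ exactly when it belongs to $V$. Hence

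$$1_QV^\perp=\operatorname{range}(1_Q)\ominus V(Q).\tag{3}$$

The space

$$H(Q)=1_QU\cap1_QU^\perp$$

consists of the fields that are both compatible and in equilibrium within $Q$. It is unchanged if $U$ and $U^\perp$ are interchanged, and $1_PH(Q)\subset H(P)$ when $P\subset Q$.

**Definition.** The *Saint-Venant rank* is the least positive integer $r$ such that each site carries at most $r$ coordinates and, for each cube $P$,

$$\|1_Pv\|\le2^{-d-2}\|v\|\tag{4}$$

holds on a subspace of $H(3P)$ of codimension at most $r$.

Thus only $r$ patterns of remote loading are strongly felt inside a cube. Every structure has such a rank, and the algorithm does not need to know it.

In the rest of this section, $V$ is either $U$ or $U^\perp$. Let $\Pi$ and $\Pi_R$ be the orthogonal projectors onto $V$ and $V(R)$. Put $q=32d$. For $j\ge0$ and $0\le a<q$, let $\mathcal R_{j,a}$ be the grid of cubes of side $q2^j$ with a corner at $a2^j(1,\dots,1)$. Define

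$$T_j=\frac1q\sum_{a=0}^{q-1}\ \sum_{R\in\mathcal R_{j,a}}\Pi_R .$$

Each inner sum projects onto a subspace of $V$, so $0\preceq T_j\preceq\Pi$. Moreover, $T_j$ has *reach* $q2^j$: it does not couple sites that are farther apart than this in the maximum norm.

**Lemma 2.1.** *Let $s,t\ge1$ be integers, let $Q$ be a cube of side $t2^j$, and let $\hat Q$ be $Q$ widened by $sq2^j$. Then*

$$\|1_Q(I-T_j)^su\|\le2^{-s}\|1_{\hat Q}u\|$$

*for all $u$ in a subspace of $V$ of codimension at most $sqr(t+2sq)^d$.*

**Proof.** Let $Q^+$ be $Q$ widened by $q2^j$. We first show that $qr(t+1)^d$ linear conditions on $u\in V$ ensure

$$\|1_Q(I-T_j)u\|\le\tfrac12\|1_{Q^+}u\|.\tag{5}$$

Let $v_a$ be the sum of $(1_R-\Pi_R)u$ over the cubes $R\in\mathcal R_{j,a}$ that meet $Q$. Then

$$\|v_a\|\le\|1_{Q^+}u\|,\qquad 1_Q(I-T_j)u=\frac1q\sum_a1_Qv_a .$$

The vector $(1_R-\Pi_R)u=1_R(u-\Pi_Ru)$ lies in $1_RV$, and by (3) it lies in $1_RV^\perp$. It therefore belongs to $H(R)$.

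Consider the grid of cubes $P$ of side $2^j$ with a corner at the origin. At most $(t+1)^d$ of them meet $Q$. Call such a $P$ *interior for $a$* if $3P$ is contained in a cube of $\mathcal R_{j,a}$. In that case $1_{3P}v_a\in H(3P)$, and we impose the at most $r$ conditions that give (4) for this vector.

Write $1_Qv_a=v_a'+v_a''$, where $v_a'$ is the part carried by the cubes interior for $a$. Each site lies in at most $3^d$ of the cubes $3P$, so

$$\|v_a'\|^2\le4^{-d-2}3^d\|v_a\|^2\le\tfrac1{16}\|1_{Q^+}u\|^2 .$$

Each $P$ fails to be interior for at most $2d$ values of $a$. The Cauchy–Schwarz inequality in each coordinate gives

$$\Big\|\frac1q\sum_av_a''\Big\|^2\le\frac{2d}{q^2}\sum_a\|v_a\|^2\le\tfrac1{16}\|1_{Q^+}u\|^2 .$$

These estimates prove (5). For $i=0,\dots,s-1$, apply (5) to $(I-T_j)^{s-1-i}u\in V$ and to $Q$ widened by $iq2^j$. Chaining the $s$ inequalities proves the lemma. □

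For a *shift* $\nu\in\{0,\dots,N-1\}$ and $0\le J\le L+1$, take the grid of cubes of side $2^J$ with a corner at $-\nu(1,\dots,1)$. Its cubes that contain an element are the *cells of level $J$*. Each level has at most $N$ cells, and each cell has at most $2^d$ children. The single cell of level $L+1$ is the *root*.

Given $\eta,\delta\in(0,1)$, let $s$ and $b$ be the least integers with $2^s\ge2^{d+1}/\delta$ and $2^b\ge10dsq/\eta^2$. Put

$$\kappa=sqr\,2^{(b+1)d}=O_d\big(r\,\eta^{-2d}\log^{d+1}(2/\delta)\big).\tag{6}$$

**Theorem 2.2.** *For every shift and every cell $Q$, one can compute a subspace $Y_Q\subset\operatorname{range}(1_Q)$ of dimension at most $\kappa$, in $(sN)^{O_d(1)}$ operations, so that the following holds. Each $u\in V$ has approximations $u_\nu\in V$ with*

$$\frac1N\sum_\nu\|u-u_\nu\|^2\le\eta^2\|u\|^2,\tag{7}$$

*and, for every shift $\nu$ and level $J$,*

$$\sum_{Q\text{ of level }J}\operatorname{dist}\big(1_Qu_\nu,\ V(Q)+Y_Q\big)^2\le\delta^2\|u\|^2 .\tag{8}$$

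**Proof.** *Step 1: local pieces.* For $0\le j<L$ and $sj<i\le s(j+1)$, put $F_i=T_j$, and let $F_{sL+1}=\Pi$. Define $Z_0=I$ and $Z_i=Z_{i-1}(I-F_i)$. These matrices are contractions that commute with $\Pi$, and $Z_{sL+1}\Pi=0$. If $i\le sj\le sL$, then $Z_i$ has reach $sq2^j$.

We have

$$Z_{i-1}\Pi Z_{i-1}^T-Z_i\Pi Z_i^T=Z_{i-1}(2F_i-F_i^2)Z_{i-1}^T,\qquad F_i\preceq2F_i-F_i^2\preceq2F_i .$$

Summation gives

$$\tfrac12Z_{sj}\Pi Z_{sj}^T\preceq\sum_{i>sj}Z_{i-1}F_iZ_{i-1}^T\preceq Z_{sj}\Pi Z_{sj}^T\qquad(0\le j\le L).\tag{9}$$

For $j<L$, the *pieces of scale $j$* are the nonzero matrices

$$\Psi_\alpha=q^{-1/2}Z_{i-1}\Pi_R,\qquad \alpha=(i,a,R),\quad sj<i\le s(j+1),\quad R\in\mathcal R_{j,a}.$$

Each lies in $V$ and is supported in a cube of side at most $5sq2^j$. We add one piece $Z_{sL}\Pi$ of scale $L$. The middle term of (9) is the sum of $\Psi_\alpha\Psi_\alpha^T$ over the scales $\ge j$.

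By (9) with $j=0$, the block row matrix $[\Psi_\alpha]$ has range $V$, and its nonzero singular values lie in $[2^{-1/2},1]$. Hence

$$u=\sum_\alpha\Psi_\alpha x_\alpha,\qquad\sum_\alpha\|x_\alpha\|^2\le2\|u\|^2 .$$

This representation does not depend on the shift.

*Step 2: removal of cut pieces.* Call a piece of scale $j\le L-b$ *cut* if its support is not contained in one cell of level $j+b$. Since $2^{j+b}$ divides $N$, a given piece is cut for at most a fraction $5dsq2^{-b}\le\eta^2/2$ of the shifts.

Obtain $u_\nu$ by omitting the cut pieces from the sum. Since $\|[\Psi_\alpha]\|\le1$,

$$\|u-u_\nu\|^2\le\sum_{\alpha\text{ cut}}\|x_\alpha\|^2 .$$

Averaging over $\nu$ proves (7).

*Step 3: the spaces $Y_Q$.* At the root take $Y_Q=0$. At other cells of level $J<b$ take $Y_Q=\operatorname{range}(1_Q)$, whose dimension is at most $r2^{bd}$. In both cases the distance in (8) is zero.

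Now let $b\le J\le L$. Put $j=J-b$ and $Z=Z_{s(j+1)}=Z_{sj}(I-T_j)^s$. The reach of $Z$ is $2sq2^j\le2^J$, so $1_QZ=1_QZ1_{3Q}$. If $Q'$ is $Q$ widened by $sq2^j$, then

$$\|1_QZv\|\le\|1_{Q'}(I-T_j)^sv\|.$$

By Lemma 2.1, the right side is at most $2^{-s}\|1_{3Q}v\|$ on a subspace of $V$ of codimension at most $sqr(2^b+4sq)^d\le\kappa$. Thus the restriction of $1_QZ$ to $1_{3Q}V$ has at most $\kappa$ singular values above $2^{-s}$. Let $Y_Q$ be spanned by the corresponding left singular vectors. Then

$$\operatorname{dist}(1_QZv,Y_Q)\le2^{-s}\|1_{3Q}v\|\qquad(v\in V).\tag{10}$$

Every retained piece of scale at most $j$ is supported in one cell of level $J$. These pieces contribute a vector of $V(Q)$ to $1_Qu_\nu$.

For the other retained pieces, use the fact that $\Psi\Psi^T\preceq XX^T$ implies $\Psi=X\Theta$ with $\|\Theta\|\le1$. By the upper bound in (9), their total contribution to $u_\nu$ equals $Zv$ for some $v\in V$ with $\|v\|^2\le2\|u\|^2$. Summing the squares of (10) bounds the left side of (8) by $2\cdot3^d4^{-s}\|u\|^2\le\delta^2\|u\|^2$.

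The construction of $Y_Q$ uses only projectors, matrix products and a singular value decomposition, which gives the stated cost. □

## 3. A global algorithm

Fix $k\le n$ and $0<\varepsilon\le\frac12$. We first reduce the low spectrum to two small matrices.

Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $(K,M)$, and put

$$p=\#\{j:\ \mu_j\le(8\rho/\varepsilon)^2\mu_k\}.\tag{11}$$

Choose $\Phi\in\mathbb R^{n\times p}$ with $\Phi^TM\Phi=I$ and $K\Phi=M\Phi\Lambda$, where $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_p)$. Then $E=G\Phi\Lambda^{-1/2}$ has orthonormal columns in $U$. Define

$$S(c)=E^TGA(c)^{-1}G^TE,\qquad W(c)=\Phi^TB(c)\Phi .$$

Since $GK^{-1}G^T$ is the orthogonal projector onto $U$, assumption (2) gives

$$\|GA(c)^{-1}G^T\|\le\rho,\qquad I\preceq S(c)\preceq\rho I,\qquad\rho^{-1}I\preceq W(c)\preceq I.\tag{12}$$

**Lemma 3.1.** *If $\|S(c)-S(c^*)\|\le\varepsilon/2$ and $\|W(c)-W(c^*)\|\le\varepsilon/(2\rho)$, then*

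$$|\tau_j(c)-\tau_j(c^*)|\le\varepsilon\max\{\tau_j(c^*),\tau_k(c^*)\},\qquad j=1,\dots,n.\tag{13}$$

**Proof.** For any design, the $\tau_j$ are the singular values of $B^{1/2}A^{-1/2}$. Let $\tilde\tau_j$ be those of $B^{1/2}\Phi\Phi^TMA^{-1/2}$. They coincide if $p=n$. Otherwise $x'=(I-\Phi\Phi^TM)x$ satisfies

$$x'^TBx'\le x'^TMx'\le x^TKx/\mu_{p+1}\le\rho\,x^TAx/\mu_{p+1}.$$

Since $\lambda_k(c^*)\le\rho\mu_k$, it follows that

$$|\tau_j-\tilde\tau_j|\le(\rho/\mu_{p+1})^{1/2}\le\tfrac\varepsilon8\tau_k(c^*).$$

The nonzero $\tilde\tau_j^2$ are the eigenvalues of $W\Lambda^{-1/2}S\Lambda^{-1/2}$, which are monotone in $W$ and in $S$. By (12), each of $S(c)$ and $W(c)$ lies between $1-\varepsilon/2$ and $1+\varepsilon/2$ times its value at $c^*$. Thus $|\tilde\tau_j(c)-\tilde\tau_j(c^*)|\le\frac\varepsilon2\tilde\tau_j(c^*)$. The triangle inequality gives (13). □

The matrix $W(c)$ is a sum over elements, but $S(c)$ is not. We control it through pairs (strain, stress) in $\mathbb R^m\oplus\mathbb R^m$, with $1_Q$ acting on both components. Put

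$$U_0=U\ominus\operatorname{range}E,\qquad\mathcal V=U_0\oplus U^\perp .$$

A *partial design* $c_Q$ is a choice for the elements in a cell $Q$. Its constitutive law defines the subspace

$$\Gamma(c_Q)=\{(v,D(c_Q)v):\ 1_Qv=v\}.$$

For a $2m\times p$ matrix $y$ supported in $Q$, define the residual

$$\operatorname{res}(c_Q,y)=\operatorname{dist}\big(y,\ \Gamma(c_Q)+\mathcal V(Q)\big).$$

It is computed by linear least squares.

The response of a design $c^*$ to the loads $G^TE$ is

$$z^*=(X^*,\Sigma^*),\qquad X^*=GA(c^*)^{-1}G^TE,\qquad\Sigma^*=D(c^*)X^* .$$

Here $X^*$ lies in $U$ and $\Sigma^*-E$ lies in $U^\perp$. Also $E^TX^*=X^{*T}D(c^*)X^*=S(c^*)$. By (2) and (12),

$$\|z^*\|_F\le\zeta:=\rho\sqrt{2p}.$$

**Lemma 3.2.** *For every design $c$, we have $\|S(c)-S(c^*)\|\le2\rho\operatorname{res}(c,z^*)$.*

**Proof.** Put $D=D(c)$. By the definition of the residual,

$$X^*=X+V_1+\Xi_1,\qquad\Sigma^*=DX+V_2+\Xi_2,$$

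where $V_1$ lies in $U_0$, $V_2$ lies in $U^\perp$, and $\|(\Xi_1,\Xi_2)\|_F=\operatorname{res}(c,z^*)$. The matrix $X'=X^*-V_1$ lies in $U$ and satisfies

$$E^TX'=S(c^*),\qquad G^TDX'=G^T(E+D\Xi_1-\Xi_2).$$

Therefore $X'=GA(c)^{-1}G^T(E+D\Xi_1-\Xi_2)$, and

$$S(c^*)-S(c)=E^TGA(c)^{-1}G^T(D\Xi_1-\Xi_2).$$

Now apply (12). □

Set

$$\eta=\frac{\varepsilon}{20\rho^2p^2},\qquad\delta=\frac{\eta}{9(L+2)}.\tag{14}$$

Let $Y_Q$ and $Y_Q'$ be the spaces of Theorem 2.2 for $U$ and $U^\perp$, and define

$$\mathcal Y_Q=\Big[\big(U(Q)+Y_Q\big)\oplus\big(U^\perp(Q)+Y_Q'+\operatorname{range}(1_QE)\big)\Big]\ominus\mathcal V(Q).$$

The space $U_0(Q)$ has codimension at most $p$ in $U(Q)$. Hence the $2m\times p$ matrices lying in $\mathcal Y_Q$ form a space of dimension $\kappa_Q\le\bar\kappa:=2p(\kappa+p)$.

Choose orthonormal coordinates in this space. For $i=0,\dots,L$, take the points whose coordinates are multiples of $2^{-i}\delta\zeta/\sqrt{\kappa_Q}$ and have modulus at most $2^{1-i}\zeta$. Let $\mathcal N_Q$ be the union of these sets, or $\{0\}$ if $\kappa_Q=0$. Rounding towards zero at the appropriate scale shows that each $y^0$ lying in $\mathcal Y_Q$ with $\|y^0\|_F\le2\zeta$ has some $y\in\mathcal N_Q$ with

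$$\|y-y^0\|_F\le\delta\big(\|y^0\|_F+\zeta/N\big).\tag{15}$$

Finally, put

$$W_Q(c_Q)=\sum_{e\in Q}\Phi^TB_e(c_e)\Phi,\qquad t_Q=\sum_{e\in Q}\operatorname{tr}(\Phi^TM_e\Phi).$$

The entries of $W_Q$ have modulus at most $t_Q$, and the $t_Q$ of one level sum to $p$. The *$y$-label* of $c_Q$ consists of:

- $\operatorname{res}(c_Q,y)$, rounded down to a multiple of $\delta\zeta/N$;
- the entries of $W_Q(c_Q)$, rounded down to multiples of $\delta t_Q$ (all zero if $t_Q=0$).

**Algorithm 3.1.**

1. Compute $p$, $\Phi$, $E$ and the tolerances (14).
2. For each shift $\nu$, visit the cells $Q$ in order of increasing level and perform Steps 3–5.
3. Compute $\mathcal Y_Q$ and $\mathcal N_Q$.
4. Form the *candidates* for $Q$. At level $0$ these are all partial designs. At higher levels they are all combinations of one stored partial design from each child.
5. For each $y\in\mathcal N_Q$ and each $y$-label that occurs, store a lightest candidate with that label.
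6. Return the list $\mathcal L$ of designs stored at the roots, over all shifts.

**Theorem 3.3.** *Under (1) and (2), Algorithm 3.1 takes at most*

$$\exp\big((rp\rho/\varepsilon)^{C}\big)\,N^{C}$$

*operations, where $C$ depends only on $d$. For every design $c^*$ there is a design $c\in\mathcal L$ that satisfies $w(c)\le w(c^*)$ and (13).*

**Proof.** *Cost.* The number of partial designs stored at a cell is at most the size of $\mathcal N_Q$ times the number of labels. This is at most

$$\beta=(L+1)\big(5\sqrt{\bar\kappa}/\delta\big)^{\bar\kappa}\cdot\big(3N\sqrt{\bar\kappa}/\delta\big)\cdot(3/\delta)^{p^2}.$$

Put $g=rp\rho/\varepsilon\ge2$. By (6) and (14), with constants depending only on $d$,

$$\log\beta\le\log N+g^{C_1}\log^{d+2}(L+2)\le\log N+g^{2C_1}+\log^{2d+4}(L+2).$$

Since $L=\log_2N$, the last term is $O_d(\log N)$.

A cell has at most $\beta^{2^d}$ candidates. Each is tested against at most $\beta$ matrices $y$, at polynomial cost per test. There are $N$ shifts, each with at most $(L+2)N$ cells. This gives the stated bound.

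*Choice of shift.* Fix $c^*$. Apply Theorem 2.2 to the columns of $X^*$ with $V=U$, and to those of $\Sigma^*-E$ with $V=U^\perp$. Their squared norms sum to at most $\zeta^2$. Choose a shift whose total squared error is at most the average, and add $E$ back to the second component. This gives $z$ with $\|z-z^*\|_F\le\eta\zeta$ and, at every level,

$$\sum_Q\operatorname{dist}\big(1_Qz,\ \mathcal V(Q)+\mathcal Y_Q\big)^2\le\delta^2\zeta^2 .$$

In particular $\|z\|_F\le2\zeta$.

Project $1_Qz$ orthogonally onto $\mathcal Y_Q$, and round the result to $y_Q\in\mathcal N_Q$ as in (15). Put $\Delta_Q=\operatorname{dist}(1_Qz-y_Q,\mathcal V(Q))$. Minkowski's inequality gives, at every level,

$$\Big(\sum_Q\Delta_Q^2\Big)^{1/2}\le\delta\zeta+\delta(2\zeta+\zeta)=4\delta\zeta .\tag{16}$$

Moreover, every partial design satisfies

$$|\operatorname{res}(c_Q,1_Qz)-\operatorname{res}(c_Q,y_Q)|\le\Delta_Q .\tag{17}$$

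*Exchange of partial designs.* Set $c^{(-1)}=c^*$. For $J=0,\dots,L+1$, obtain $c^{(J)}$ from $c^{(J-1)}$ as follows. On each cell $Q$ of level $J$, the restriction of $c^{(J-1)}$ is a candidate, by induction. Replace it by the candidate stored for its $y_Q$-label.

No replacement increases the weight. The final design $c=c^{(L+1)}$ belongs to $\mathcal L$.

Each replacement changes $W_Q$ by at most $p\delta t_Q$ in norm. Summing over cells and levels,

$$\|W(c)-W(c^*)\|\le(L+2)p^2\delta\le\varepsilon/(2\rho).$$

To estimate $S(c)$, define

$$\theta_J=\Big(\sum_{Q\text{ of level }J}\operatorname{res}(c_Q^{(J)},1_Qz)^2\Big)^{1/2},\qquad\theta_{-1}=\eta\zeta .$$

We claim that

$$\sum_{Q\text{ of level }J}\operatorname{res}(c_Q^{(J-1)},1_Qz)^2\le\theta_{J-1}^2 .\tag{18}$$

For $J=0$, this holds because $1_Qz^*$ lies in $\Gamma(c_Q^*)$. For $J>0$, it holds because $\Gamma(c_Q)+\mathcal V(Q)$ contains the corresponding spaces of the children of $Q$, which have disjoint supports.

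Equality of labels and (17) give

$$\operatorname{res}(c_Q^{(J)},1_Qz)\le\operatorname{res}(c_Q^{(J-1)},1_Qz)+2\Delta_Q+\delta\zeta/N .$$

With (16) and (18), this yields $\theta_J\le\theta_{J-1}+9\delta\zeta$. Hence $\theta_{L+1}\le2\eta\zeta$ and $\operatorname{res}(c,z^*)\le3\eta\zeta$. By Lemma 3.2,

$$\|S(c)-S(c^*)\|\le6\rho\eta\zeta\le\varepsilon/2 .$$

Lemma 3.1 completes the proof. □

**Corollary 3.4.** *Within a cost bound of the same form, one can either prove that the GIEP has no solution, or find a design $c$ that is no heavier than any solution and satisfies*

$$(1+\varepsilon)^{-2}\lambda_j\le\lambda_j(c)\le(1-\varepsilon)^{-2}\lambda_j,\qquad j=1,\dots,k.\tag{19}$$

**Proof.** Return a lightest member of $\mathcal L$ that satisfies (19). By Theorem 3.3, every exact solution yields such a member of no greater weight. If there is none, the GIEP is unsolvable. □

No eigenvalue was differentiated, so multiplicities play no role. If all $n$ eigenvalues are prescribed, (13) still applies: the first $k$ periods are matched to relative accuracy $\varepsilon$, and the others to within $\varepsilon$ times the $k$th period. We do not obtain relative accuracy for all $n$ eigenvalues at polynomial cost.

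## 4. Meshes and examples

Let $d\in\{2,3\}$ and $0<\gamma<1$. Fix a body $\Omega\subset\mathbb R^d$ that is a finite union of convex polytopes $\Omega_i$ with nonempty interiors.

For any $\sigma\ge1$, take a conforming triangulation of $\sigma\Omega$ whose simplices have diameter at most $1$ and contain balls of radius $\gamma$. The vector $x$ lists the displacements $x_a\in\mathbb R^d$ of the vertices, with some boundary vertices pinned at zero. Let $u_x$ be the piecewise linear interpolant.

We call (1) a *mesh structure* if (2) holds, $K$ is positive definite, and:

1. each element is attached to a set of vertices of diameter at most $1$, and each vertex belongs to at most $1/\gamma$ elements;
2. $G_e$ has at most $1/\gamma$ rows, and $\|G_ex\|\le\gamma^{-1}\max_{a,a'\in e}\|x_a-x_{a'}\|$;
3. $\gamma\int_T\|\operatorname{sym}\nabla u_x\|_F^2\le\sum_{e\subset T}\|G_ex\|^2$ for every simplex $T$;
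4. $\gamma I\preceq M\preceq\gamma^{-1}I$.

The site of an element is the integer part of one of its vertices, after a translation that makes all coordinates nonnegative. The mesh need not be periodic, and the catalogues may differ from element to element.

**Theorem 4.1.** *Every mesh structure has $r\le C$ and $p\le Ck(\rho/\varepsilon)^d$, where $C$ depends only on $\Omega$ and $\gamma$. Consequently, Theorem 3.3 and Corollary 3.4 hold with cost $\exp((k\rho/\varepsilon)^{O(1)})$ times a polynomial in $\ell$ and the largest catalogue size. The exponents depend only on $\Omega$ and $\gamma$.*

**Proof.** Below, $C$ may change from line to line, and $\alpha P$ denotes the concentric dilate of a solid cube $P$.

We use two published inequalities on a bounded convex domain $O$:

- *Korn's inequality* [14]. If the skew part of $\nabla u$ has mean zero, then $\|\nabla u\|_{L^2}\le C_O\|\operatorname{sym}\nabla u\|_{L^2}$. The constant depends only on $d$ and the ratio of the diameter of $O$ to its inradius.
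- *Poincaré's inequality* [5]. If $u$ has mean zero, then $\|u\|_{L^2}\le\pi^{-1}\operatorname{diam}(O)\|\nabla u\|_{L^2}$.

*A local estimate.* Let $P'$ be a solid cube of side $t$, and let $0<\theta<1$. We claim that $C\theta^{-d}$ linear conditions on $u$ ensure

$$\int_{\sigma\Omega\cap P'}\|u\|^2\le C\theta^2t^2\int_{\sigma\Omega\cap\frac54P'}\|\operatorname{sym}\nabla u\|_F^2 .\tag{20}$$

If $\sigma\Omega_i$ meets $P'$, put $O_i=\sigma\Omega_i\cap\frac54P'$. This convex set contains a copy of $\sigma\Omega_i$, shrunk about a point of $\sigma\Omega_i\cap P'$ to diameter $\min\{t/8,\operatorname{diam}\sigma\Omega_i\}$. Its ratio of diameter to inradius is therefore bounded.

Require the skew part of $\nabla u$ to have mean zero on each $O_i$. Cut $O_i$ into convex parts by a grid of spacing $\theta t$, and require $u$ to have mean zero on each part. The two inequalities then give (20).

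*The bound on $r$.* Each site carries a bounded number of coordinates. It therefore suffices to prove (4) for cubes $P$ of side $t\ge16$, which we also regard as solid cubes.

Choose a linear map $v\mapsto x$ on $H(3P)$ with $v=1_{3P}Gx$. Take a function $0\le\chi\le1$, with Lipschitz constant $8/t$, that equals $1$ on $\frac54P$ and vanishes outside $\frac32P$. Let $\chi x$ denote multiplication at the vertices. Then $G(\chi x)\in U(3P)$, so it is orthogonal to $v$ by (3).

Write $G_e(\chi x)=\chi_eG_ex+g_e$, where $\chi_e$ is the value of $\chi$ at one vertex of $e$. We have $\|g_e\|\le Ct^{-1}\max_{a\in e}\|x_a\|$. Both $\chi_e$ and $g_e$ vanish unless $e$ has a vertex in $\frac32P$. The nodal and $L^2$ norms are uniformly equivalent on each simplex, so

$$\|1_Pv\|^2\le\sum_e\chi_e\|v_e\|^2=-\sum_ev_e^Tg_e\le\frac Ct\|v\|\Big(\int_{\sigma\Omega\cap2P}\|u_x\|^2\Big)^{1/2}.$$

Impose the conditions for (20) with $P'=2P$. They are linear conditions on $v$. The elements contained in simplices that meet $\frac52P$ have their sites in $3P$. Property 3 therefore gives $\|1_Pv\|^2\le C\theta\|v\|^2$. A sufficiently small constant $\theta$ proves (4) with bounded codimension.

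*The bound on $p$.* Apply (20) to a cube of side $C\sigma$ containing $\sigma\Omega$. This gives $x^TMx\le C\theta^2\sigma^2x^TKx$ on a subspace of codimension at most $C\theta^{-d}$. By the minimax principle,

$$\#\{j:\ \mu_j\le\mu\}\le C(1+\sigma^2\mu)^{d/2}.\tag{21}$$

If $\sigma$ is at most a large constant times $k^{1/d}$, then $p\le n\le Ck$. Otherwise, place $k$ tent-shaped displacements of height $1$ and radius $t\asymp\sigma k^{-1/d}$ in the interior of $\sigma\Omega$, so far apart that no element meets two of them. Each has $x^TKx\le Ct^{d-2}$ and $\|x\|^2\ge t^d/C$. Hence $\mu_k\le Ck^{2/d}\sigma^{-2}$, and (11) and (21) give the bound on $p$.

Finally, $n$, $m$ and $\sigma$ are $O(\ell)$, and each site has a bounded number of elements. So $N$ can be taken polynomial in $\ell$ and the largest catalogue size. □

**Example 4.1 (trusses).** Let every edge of the triangulation with a free end be a bar. Further bars of length at most $1$, such as crossing diagonals, are allowed. Let bar $e$ have area $c_e\in[\underline c_e,\bar c_e]$, where $\bar c_e\le\rho\,\underline c_e$.

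Take $G_ex$ to be the elongation times the square root of the largest axial stiffness of the bar. Put $D_e=c_e/\bar c_e$ and $M_e=B_e(\bar c_e)$. Nonstructural masses are elements with one catalogue entry and no strain.

The edge elongations of a simplex determine its strain, uniformly over the simplices allowed here. Thus properties 1–4 hold after scaling, for a suitable $\gamma$, provided that the largest bar stiffnesses are comparable with one another, and likewise the largest nodal masses. This covers the cross-braced pattern of the truss in [10], refined over a fixed rectangle.

For the catalogue of $e$, use the numbers $\underline c_e(1+\varepsilon)^i$ in its interval. Rounding the areas down does not increase the weight. It changes $A$ and $B$ by factors between $(1+\varepsilon)^{-1}$ and $1$ in the semidefinite order, and so changes each $\tau_j$ by a relative amount at most $\varepsilon/2$.

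Theorem 3.3 and Corollary 3.4 therefore hold over the whole box of real areas, with $2\varepsilon$ in place of $\varepsilon$ (take $\varepsilon<\frac12$). The same setting covers linear elastic finite elements in which each simplex is filled with one of several materials of bounded contrast.

The last two examples concern general structures (1) with rational data. In each, a list as in Theorem 3.3, with $k=1$ and a small fixed $\varepsilon$, cannot be computed in polynomial time unless P = NP. Such a list approximates $\min_c\lambda_1(c)$, so it suffices to show that approximating this minimum is NP-hard.

**Example 4.2 ($\rho=3$, $p=1$, $r$ unbounded).** Let $F$ be the oriented vertex–edge incidence matrix of a cubic graph with $h$ vertices. The unknowns are a scalar $x_0$ and an edge vector $y$. Vertex $i$ gives an element with strain $(x_0,(Fy)_i)$ and

$$D_i=\frac13\begin{pmatrix}2&c_i\\c_i&2\end{pmatrix},\qquad c_i=\pm1 .$$

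Add fixed elements with $D_e=\frac23$ whose strains are the pairwise differences of the three signed edge values at each vertex. The squares of these strains sum to $6\|y\|^2-\|Fy\|^2$. The stiffness form is then

$$\tfrac23\big(hx_0^2+x_0c^TFy+6\|y\|^2\big).$$

Take the fixed mass form $\frac23(hx_0^2+\|y\|^2/h)$. Then $\mu_2/\mu_1=6h$, so $p=1$ for large $h$. Since $\|F^Tc\|^2=4\operatorname{cut}(c)$,

$$\lambda_1(c)=1-\frac{\operatorname{cut}(c)}{6h}+O(1/h).$$

The maximum cut is at least $3h/4$, and on cubic graphs it is NP-hard to approximate within some constant factor greater than $1$ [2]. The same therefore holds for $\min_c\lambda_1(c)$.

**Example 4.3 ($d=1$, $r\le4$, $p=1$, $\rho$ unbounded).** Let $a_1,\dots,a_h$ be positive integers. The unknowns are $x_0,\dots,x_h$ and $y_1,\dots,y_{h-1}$, with $y_0=y_h=0$. Element $i$ has site $i$ and strain $(x_{i-1},y_{i-1},x_i,y_i)$. Up to a common scale factor, $D_i$ is $\alpha I$ plus the matrix of

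$$(x_i-x_{i-1})^2+(y_i-y_{i-1}-c_ia_ix_{i-1})^2,\qquad c_i=\pm1 .$$

An interval $Q$ of elements shares at most four unknowns with the others. If these vanish, the strain on $Q$ lies in $U(Q)$, which is orthogonal to $H(Q)$. Hence $\dim H(Q)\le4$ and $r\le4$.

The sum of the displayed forms is singular exactly when $\sum c_ia_i=0$, and it then has a null vector with all $x_i=1$. Otherwise it has a positive definite integer matrix, whose least eigenvalue is at least $2^{-t}$ with $t$ polynomial in the input length.

Take the mass matrix to be $\alpha'I$ plus a unit mass at $x_0$. Choose $\alpha>0$, and then $\alpha'>0$, sufficiently small and of polynomial length. Then $p=1$, and any constant-factor approximation of $\min_c\lambda_1(c)$ decides whether some choice of signs gives $\sum c_ia_i=0$. This is the NP-complete partition problem.

## References

[1] W. Achtziger, M. Kočvara, Structural topology optimization with eigenvalues, SIAM J. Optim. 18 (2007) 1129–1164.

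[2] P. Alimonti, V. Kann, Some APX-completeness results for cubic graphs, Theoret. Comput. Sci. 237 (2000) 123–134.

[3] S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, J. ACM 45 (1998) 753–782.

[4] I. Babuška, R. Lipton, Optimal local approximation spaces for generalized finite element methods with application to multiscale problems, Multiscale Model. Simul. 9 (2011) 373–406.

[5] M. Bebendorf, A note on the Poincaré inequality for convex domains, Z. Anal. Anwend. 22 (2003) 751–756.

[6] M. Bebendorf, W. Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, Numer. Math. 95 (2003) 1–28.

[7] D.C. Brydges, G. Guadagni, P.K. Mitter, Finite range decomposition of Gaussian processes, J. Stat. Phys. 115 (2004) 415–449.

[8] D. Brydges, A. Talarczyk, Finite range decompositions of positive-definite functions, J. Funct. Anal. 236 (2006) 682–711.

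[9] U. Candogan, Y.S. Soh, V. Chandrasekaran, A note on convex relaxations for the inverse eigenvalue problem, arXiv:1911.02225.

[10] H. Dai, An algorithm for symmetric generalized inverse eigenvalue problems, Linear Algebra Appl. 296 (1999) 79–98.

[11] H. Dai, Z.-Z. Bai, Y. Wei, On the solvability condition and numerical algorithm for the parameterized generalized inverse eigenvalue problem, SIAM J. Matrix Anal. Appl. 36 (2015) 707–726.

[12] H. Dai, P. Lancaster, Newton's method for a generalized inverse eigenvalue problem, Numer. Linear Algebra Appl. 4 (1997) 1–21.

[13] Z. Dalvand, M. Hajarian, J.E. Roman, An extension of the Cayley transform method for a parameterized generalized inverse eigenvalue problem, Numer. Linear Algebra Appl. 27 (2020) e2327.

[14] L. Diening, M. Růžička, K. Schumacher, A decomposition technique for John domains, Ann. Acad. Sci. Fenn. Math. 35 (2010) 87–114.

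[15] S. Friedland, J. Nocedal, M.L. Overton, The formulation and analysis of numerical methods for inverse eigenvalue problems, SIAM J. Numer. Anal. 24 (1987) 634–667.

[16] D. Hendrych, M. Besançon, S. Pokutta, Discrete eigenvalue optimization from entropic smoothing and first-order methods, arXiv:2608.27024.

[17] P. Ladevèze, D. Leguillon, Error estimate procedure in the finite element method and applications, SIAM J. Numer. Anal. 20 (1983) 485–509.

[18] G.W. Milton, The Theory of Composites, Cambridge University Press, 2002.

[19] S. Naldi, Solving rank-constrained semidefinite programs in exact arithmetic, arXiv:1602.00431.

[20] F. Nazarov, S. Treil, A. Volberg, The $Tb$-theorem on non-homogeneous spaces, Acta Math. 190 (2003) 151–239.

[21] A. Nishioka, M. Toyoda, M. Tanaka, Y. Kanno, On a minimization problem of the maximum generalized eigenvalue: properties and algorithms, arXiv:2312.01603.

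[22] M. Tyburec, M. Kočvara, M. Handa, J. Zeman, Global weight optimization of frame structures under free-vibration eigenvalue constraints, arXiv:2405.08894.

[23] S. Zhang, X. Jiang, Y. Xu, Novel product manifold modeling and orthogonality-constrained neural network solver for parameterized generalized inverse eigenvalue problems, arXiv:2601.17798.
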